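\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{^{\top}}
\newcommand{\Err}{\mathrm{Err}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Distribution-Free and Dimension-Free ROC Analysis\\ for Paired Comparison Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ROC curves for a paired comparison model, computed on the games used to fit it, are known to be consistent when the model is correct and a fixed set of teams plays many games. We study the curves and c-statistics that the fitted ratings attain on new games. We prove that leave-two-out cross-validation estimates them for any number of teams, any pairing frequencies, and any winning probabilities, transitive or not. For Bradley-Terry ratings with a fixed ridge penalty, a Poisson number of games with mean $N$, and near-ties broken at random at a polynomially small tolerance, the mean squared error is at most $(h/N)^{1/2}N^{o(1)}$ on the event that an observable index of extreme upsets is at most $h$. The exponent of $N$ is sharp for this procedure. No margin or density condition is needed. The same bound holds for the error rate and AUC of ridge logistic regression in every dimension, and it holds with $h=1$ for any bounded rating system averaged over half-samples. The proof bounds the joint influence of $r$ games on the fit, for every $r$ and independently of the dimension, and then applies Kane's theorem on polynomial threshold functions.
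\end{abstract}

\section{Introduction}
\label{sec:intro}

Paired comparison models, of which the Bradley-Terry model \citep{bt} is the best known, turn the results of games into ratings that are used to predict further games. Huo and Glickman \citep{hg} showed how to measure the discriminating ability of such a model without choosing an arbitrary reference team in each game. They defined the Winner-Loser (WL) and Strong-Weak (SW) ROC curves and their c-statistics. They proved that the curves computed from the fitted games are consistent when the model is correct, the teams are fixed, and the number of games between each pair that meets tends to infinity.

Many data sets are far from this regime. The number of players can be comparable to the number of games, some players are far more active than others, and the model is only an approximation. The theory for a growing number of teams (see \citep{sy,hlx} and the survey \citep{fhlx}) mainly gives conditions under which the strengths in a correct model can be recovered. When they cannot be recovered, or do not exist, the fitted ratings still have ROC curves on future games. This paper asks whether those curves can be estimated from the games already played.

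The natural tool is cross-validation, but its existing guarantees do not answer the question. Distribution-free bounds are classical for nearest neighbor rules \citep{rw} and kernel rules \citep{dw}, whose predictions are explicit votes. The bounds of Kearns and Ron \citep{kr} need the dimension to be small relative to the sample size. Those of Bousquet and Elisseeff \citep{be} for penalized fits need a Lipschitz criterion and a penalty that grows with the sample size. High-dimensional results such as \citep{rzm} assume smooth criteria and particular covariate distributions. A c-statistic is discontinuous in the ratings, and in a league close to parity nearly every comparison lies close to the discontinuity.

We prove that leave-two-out ROC analysis is nevertheless valid, with an error bound that does not involve the number of teams or the distribution of the games. Its root mean squared error is $N^{-1/4+o(1)}$ when upsets are not extreme, and this exponent cannot be improved for the procedure. To our knowledge, this is the first bound for cross-validation of the AUC or error rate of a logistic regression with a fixed penalty that is free of both the dimension and the distribution. The procedures themselves are adapted from \citep{airola,montoya}. The new ingredients are a deterministic bound on deletion effects of all orders and its use to control the signs of fitted contrasts.

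Section~\ref{sec:models} gives the setting and notation. Section~\ref{sec:ROC} defines the predictive curves, shows why two simpler estimates fail, and states the main theorem. Section~\ref{sec:stability} presents the stability results behind it. Section~\ref{sec:applications} applies them to binary regression and to general rating systems, and Section~\ref{sec:conclusions} concludes. The proofs for Sections~\ref{sec:ROC} and~\ref{sec:stability} are in the appendices.

\section{Paired comparison data and ratings}
\label{sec:models}

There are $m$ teams. With the winner as reference, a win by team $i$ over team $j$ is recorded as the pairing vector $x=e_i-e_j\in\R^m$. We assume that the numbers of wins of $i$ over $j$ are independent Poisson variables with arbitrary means $\nu_{ij}$, and we put $N=\sum_{i\ne j}\nu_{ij}$. Thus $\nu_{ij}+\nu_{ji}$ is the expected number of meetings of the two teams, and $\nu_{ij}/(\nu_{ij}+\nu_{ji})$ is the probability that $i$ wins a meeting.

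Equivalently, we observe $n\sim\text{Poisson}(N)$ independent vectors $x_1,\dots,x_n$ from some distribution $\mathcal D$. All that we use about $\mathcal D$ is that $\|x\|\le2$, so the pairing vector may also contain a home-field indicator or other bounded covariates. We write $X$ for the sample, and $X^{-S}$ for the sample with the games indexed by $S\subseteq[n]=\{1,\dots,n\}$ deleted.

Let $\ell(t)=\log(1+e^{-t})$ and fix $\lambda>0$. The Bradley-Terry ratings are
\begin{equation}
\label{eq:fit}
\hat\mu(X)=\operatorname*{arg\,min}_{\mu\in\R^m}\ \sum_{a=1}^n\ell(x_a\T\mu)+\frac\lambda2\|\mu\|^2 .
\end{equation}
This is the posterior mode under independent normal priors of variance $1/\lambda$. The penalty does not grow with $N$. Without it, an unbeaten team would have no finite rating.

The fitted odds against the winner of game $a$ are $\exp(-x_a\T\hat\mu)$ to one. Define the \emph{upset index} $\hat h$ as the smallest integer $h\ge1$ such that at most $h$ games were won against fitted odds longer than $h$ to one. It can be read off the fit. For example, if no winner had a fitted probability below $1/20$, then $\hat h\le19$, however many teams and games there are.

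Ratings are computed to finite precision, and we break ties and near-ties at random. Fix a tolerance $\tau\in(0,1]$, such as $N^{-100}$. Each game $z=(x,u)$ carries an independent variable $u$, uniform on $[-\tau,\tau]$, that plays no part in the fit. The \emph{margin} of the game is
\[
M(X;z)=x\T\hat\mu(X)+u .
\]
Comparisons between scores more than $2\tau$ apart are unaffected, and an exact tie receives half credit on average, as usual.

Throughout, $C$ and $c$ are positive constants that may change from line to line. They depend only on $\lambda$ and on the parameters called $\epsilon$ and $r$.

\section{ROC analysis on new games}
\label{sec:ROC}

\subsection{Predictive curves and c-statistics}

Let $M$ and $M'$ be the margins of two independent new games $z$ and $z'$. In a WL analysis the winner of $z$ has score $M$ and the loser has score $-M$. The predictive accuracy and c-statistics are therefore
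\[
\alpha=P(M>0\mid X),\qquad c^{w\ell}=P(M+M'>0\mid X),
\]
\[
c^{sw}=P(M+M'>0\mid X,\ M>0>M').
\]
They satisfy the linear relation found in \citep{hg},
\begin{equation}
\label{eq:linear}
c^{w\ell}=2\alpha(1-\alpha)c^{sw}+\alpha^2 .
\end{equation}

We index the curves by thresholds on the rank scale. Let
\[
Q=Q(X;z)=\tfrac12P(M>M'\mid X,z)+\tfrac12P(M>-M'\mid X,z)
\]
be the rank of the winner's score among all scores. The rank of the loser's score is $1-Q$. The predictive WL-ROC curve is
\[
R(\theta)=\big(P(1-Q>\theta\mid X),\ P(Q>\theta\mid X)\big),\qquad 0\le\theta\le1 .
\]
The predictive SW-ROC curve is the part with $\theta\ge1/2$, with its two coordinates divided by $1-\alpha$ and $\alpha$. All these quantities describe the ratings actually fitted, so they are random.

\subsection{Difficulties with in-sample and pooled estimates}

The in-sample statistic can be completely misleading. Suppose that pairs are drawn uniformly, every game is a fair coin toss, and $m$ is much larger than $N^2$. With high probability no team plays twice. Every winner is then rated above its opponent, and the in-sample WL-c-statistic is $1$, while $c^{w\ell}=1/2$.

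An obvious repair is to pool the leave-one-out margins $M(X^{-a};z_a)$ and compute the usual statistics from them. Pooling is known to bias the AUC \citep{parker,airola}, and here it is inconsistent even for two teams. If they have $n_1$ and $n_2$ wins, their rating difference $d=d(n_1,n_2)$ solves
\begin{equation}
\label{eq:two}
(n_1+n_2)\tanh(d/2)+\lambda d=n_1-n_2 .
\end{equation}
It follows that $d(n_1,n_2-1)-d(n_1-1,n_2)\ge2/(n/2+\lambda)$. Take $\tau=N^{-2}$ and let team 1 win with probability $3/4$. With probability tending to one, the pooled margins of any two games with different winners have a negative sum, although the comparison should be a tie. The pooled WL- and SW-c-statistics tend to $9/16$ and $0$, while the predictive values tend to $3/4$ and $1/2$.

\subsection{Leave-two-out curves and c-statistics}

Following \citep{airola,montoya}, we compare two games only under a fit that has seen neither. For $a\ne b$ let
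\[
I^{\pm}_{ab}=\one\big\{M(X^{-\{a,b\}};z_a)\pm M(X^{-\{a,b\}};z_b)>0\big\},
\]
and define
\[
\check c^{w\ell}=\frac{1}{n(n-1)}\sum_{a\ne b}I^+_{ab},\qquad
\check\alpha=\frac1n\sum_a\one\{M(X^{-a};z_a)>0\}.
\]
Let $\check c^{sw}$ be obtained from these by solving (\ref{eq:linear}) and truncating to $[0,1]$. The estimated ranks and curve are
\[
\check Q_a=\frac1{2(n-1)}\sum_{b\ne a}(I^+_{ab}+I^-_{ab}),\qquad
\check R(\theta)=\frac1n\sum_a\big(\one\{1-\check Q_a>\theta\},\ \one\{\check Q_a>\theta\}\big).
\]
Any ratio with a zero denominator is set to $1/2$.

\subsection{Error bounds for every distribution of games}

We measure the total error by
\[
\Err=|\check c^{w\ell}-c^{w\ell}|+|\check\alpha-\alpha|
+\alpha(1-\alpha)|\check c^{sw}-c^{sw}|+\int_0^1\|\check R(\theta)-R(\theta)\|\,d\theta .
\]
The last term is the ROC metric used in \citep{hg}, with exponent one and thresholds on the rank scale. The factor $\alpha(1-\alpha)$ allows for leagues with almost no weak winners.

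\begin{theorem}
\label{thm:main}
Let $\lambda>0$ and $0<\epsilon<1/2$. There is a constant $C=C(\lambda,\epsilon)$ such that, for every $m$, every distribution $\mathcal D$, every $N\ge2$, every $\tau\in(0,1]$, and every $h\ge1$,
\begin{equation}
\label{eq:main}
E\big[\Err^2\,\one\{\hat h\le h\}\big]\le C\,\tau^{-\epsilon}\Big(\frac hN\Big)^{1/2-\epsilon}.
\end{equation}
With no restriction on the upsets,
\begin{equation}
\label{eq:universal}
E\big[\Err^2\big]\le C\,\tau^{-\epsilon}(\log N)^{-1/2+\epsilon}.
\end{equation}
Conversely, for two evenly matched teams, all large $N$, and $\tau\le1/(N+\lambda)$,
\begin{equation}
\label{eq:lower}
E\big[(\check c^{w\ell}-c^{w\ell})^2\,\one\{\hat h=1\}\big]\ge cN^{-1/2}.
\end{equation}
\end{theorem}

Take $\tau=N^{-A}$ for any fixed $A>1$, and $h=N^{o(1)}$. Since $\epsilon$ is arbitrary, (\ref{eq:main}) and (\ref{eq:lower}) show that the supremum of the left side of (\ref{eq:main}) over all leagues of all sizes is $N^{-1/2+o(1)}$. Up to a factor $N^{o(1)}$, no league is harder for the procedure than a league of two equal teams. For a fixed tolerance, (\ref{eq:universal}) gives consistency uniformly over all $m$ and $\mathcal D$. Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main}.

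\section{Stability of the ratings}
\label{sec:stability}

Cross-validation is accurate if one game rarely changes the result of a comparison. It is not enough to show that one game moves a fitted contrast only slightly, since the contrast may itself be tiny. A typical movement of $N^{-1/2}$ bounds the probability of a change by $N^{-1/2}/\tau$, which is useless at small tolerances. We therefore study the joint effect of several games. For a function $F$ of the sample and $S\subseteq[n]$, let
\[
D_SF(X)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}F(X^{-T}),
\qquad\text{so that}\qquad F(X^{-S})=\sum_{T\subseteq S}D_TF(X).
\]

\subsection{Deletion effects of all orders}

The Hessian of (\ref{eq:fit}) at its minimum is $H=\lambda I+\sum_a\ell''(x_a\T\hat\mu)x_ax_a\T$.

\begin{theorem}
\label{thm:influence}
Let $X$ be any finite sample, and let $\Gamma\ge1$ satisfy
\begin{equation}
\label{eq:info}
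\sum_a\ell'(x_a\T\hat\mu)^2\,x_ax_a\T\preceq\Gamma H .
\end{equation}
Then for every $r\ge1$, every $v\in\R^m$, and every $J\subseteq[n]$ with $0\le|J|\le r$,
\[
\sum_{S\supseteq J,\ |S|=r}\big(v\T D_S\hat\mu(X)\big)^2\le C(\lambda,r)\,\Gamma^{\,r-|J|}\;v\T H^{-1}v .
\]
\end{theorem}

For $J=\emptyset$ the sum has $\binom nr$ terms, yet the bound involves neither $n$ nor $m$. Higher-order expansions of fits in their observation weights are studied in \citep{gjb}. Theorem~\ref{thm:influence} concerns exact deletions, and it applies when a single game can move a rating by a constant amount.

Condition (\ref{eq:info}) compares the two usual estimates of the information matrix. Since $\ell'(t)^2=e^{-t}\ell''(t)$ and $|\ell'|\le1$,
\begin{equation}
\label{eq:count}
\text{(\ref{eq:info}) holds with }\Gamma=\max\{h,4k/\lambda\}\text{ if at most $k$ games have }e^{-x_a\T\hat\mu}>h .
\end{equation}

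The next result passes from samples with a small upset index to all samples. Fix a smooth nondecreasing function $g$ with $g(t)=t$ on $[-3,3]$ and $g'=0$ outside $[-4,4]$.

\begin{proposition}
\label{prop:cutoff}
Let $1\le h\le N$, $0<\epsilon<1/2$, and $h_1=h^{1-\epsilon}N^{\epsilon}$. For each $\|v\|\le4$ there is a symmetric function $F_v$ of the sample with the following properties.
\begin{enumerate}
\item[(i)] For every finite sample $X$ and every $r\ge1$, $\sum_{|S|=r}(D_SF_v(X))^2\le Ch_1^r$.
\item[(ii)] If $X$ has at most $2N$ games and $\hat h\le h$, then $F_v(X^{-S})=g(v\T\hat\mu(X^{-S}))$ for all $|S|\le2$.
\end{enumerate}
\end{proposition}

\subsection{Stability of signs}

Property (i) implies that, as a function of a small random part of the sample, $F_v$ is very close to a polynomial of bounded degree. The sign of such a polynomial is stable whatever its scale, by a theorem of Kane \citep{kane}. This takes the place of a margin condition.

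\begin{proposition}
\label{prop:sign}
Let $0<\epsilon<1/2$, $r=\lceil4/\epsilon\rceil$, $1\le h\le N$, and $0<\tau\le1$. Let $F$ be a symmetric function with $\sum_{|S|=r}(D_SF(X))^2\le K h^r$ for every finite sample. Let $X$ be a Poisson sample of mean size $N$, and let $U$ be independent of the games, with density at most $1/\tau$. Then the probability that $\one\{F(X)+U>0\}$ changes when one independent game is added to $X$ is at most
\[
C(\epsilon,K)\,\tau^{-\epsilon}(h/N)^{1/2-\epsilon}.
\]
\end{proposition}

The three results of this section are proved in Appendix~\ref{app:stability}.

\section{Applications}
\label{sec:applications}

We first consider ordinary binary regression. Let $(\xi,y)$ have any distribution with $\|\xi\|\le2$ and $y\in\{-1,1\}$, and let $p=P(y=1)$. With $x=y\xi$, the fit (\ref{eq:fit}) is ridge logistic regression. For the score $\xi\T\hat\mu+yu$, in which $yu$ is again an independent uniform tie-breaker, the test error is $1-\alpha$. Let $A$ be the AUC of this score on new data, and let $\check A$ be the average of $I^+_{ab}$ over the pairs with $y_a=1$ and $y_b=-1$.

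\begin{corollary}
In every dimension, (\ref{eq:main}) and (\ref{eq:universal}) hold with $\Err$ replaced by $|\check\alpha-\alpha|+p(1-p)|\check A-A|$.
\end{corollary}

\begin{proof}
We have $p(1-p)A=P(y=1,\,y'=-1,\,M+M'>0\mid X)$. Multiplying a comparison by $\one\{y=1,y'=-1\}$ cannot make it less stable, so the argument for $c^{w\ell}$ in Appendix~\ref{app:main} applies to this probability. Given $n\ge4$, the proportion of ordered pairs with $y_a=1$ and $y_b=-1$ estimates $p(1-p)$ with mean squared error at most $C/n$. Now use (\ref{eq:ratio}).
\end{proof}

Next let $\mu(X)$ be an arbitrary rating system, such as a Thurstone-Mosteller fit or Elo ratings averaged over the order of the games. Suppose only that it is symmetric in the games and that $|x\T\mu(X)|\le L$ for every sample and every possible game, where $L\ge1$. Its \emph{half-sample average} is $\bar\mu(X)=2^{-n}\sum_{S\subseteq[n]}\mu(X^{-S})$.

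\begin{corollary}
\label{cor:bag}
If $\bar\mu$ replaces $\hat\mu$ in the definition of the margins, then for every $m$, $\mathcal D$, $N\ge2$, and $0<\epsilon<1/2$,
\[
E\big[\Err^2\big]\le C(\epsilon)\,(L/\tau)^{\epsilon}N^{-1/2+\epsilon}.
\]
\end{corollary}

\begin{proof}
Let $v$ be $x$ or $x\pm x'$. Keep game $a$ when $\sigma_a=1$, where $\sigma$ is uniform on $\{0,1\}^n$, and let $f(\sigma)$ be $v\T\mu/L$ evaluated on the games kept. For $F_v=v\T\bar\mu/L$ we have $F_v(X^{-T})=E_\sigma[f\prod_{a\in T}2(1-\sigma_a)]$, and hence $D_SF_v=E_\sigma[f\prod_{a\in S}(1-2\sigma_a)]$. Parseval's identity gives $\sum_S(D_SF_v)^2\le4$. Apply Proposition~\ref{prop:sign} with $h=1$ and with the tie-breakers and $\tau$ divided by $L$, and continue as in Appendix~\ref{app:main}.
\end{proof}

Soloff, Barber and Willett \citep{sbw1} proved that averaging over subsamples makes any bounded score stable to first order. They obtained stable sets of class labels from it, with a bound of order $1/(N\tau^2)$ at tolerance $\tau$ \citep{sbw2}. The higher orders are what allow Corollary~\ref{cor:bag} to reach tolerances far below $N^{-1/2}$.

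\section{Conclusions}
\label{sec:conclusions}

The WL and SW analyses can be carried out without assuming that the paired comparison model is correct or that any team's strength can be estimated. The targets are the curves of the fitted ratings on new games, and each pair of games is compared under a fit that omits both.

The results have limits. The constants are too large to give useful confidence intervals for one season. The games are sampled independently, and a schedule fixed in advance is not covered. For the unaveraged Bradley-Terry fit, the rate we prove with no restriction on upsets is only logarithmic, and we do not know whether the tolerance can be set to zero for pairing vectors. Finally, (\ref{eq:lower}) is a lower bound for leave-two-out estimation only. Whether another estimator attains mean squared error $N^{-1+o(1)}$ in the same generality is open.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
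\label{app:main}

\subsection*{Stability implies accuracy}

The following lemma goes back to \citep{rw,dw}; for the mean-square form see \citep{kkv,bbjm}. Write $X_j$ for the first $j$ games of an independent sequence.

\begin{lemma}
\label{lem:cv}
Let $k\in\{1,2\}$ and fix $n\ge2k$. Let $\psi(X;\mathbf z)\in[0,1]$ be symmetric in the sample $X$, where $\mathbf z$ is a $k$-tuple of games. For independent new games $\mathbf z$, put
\[
\bar\psi(X)=E[\psi(X;\mathbf z)\mid X],\qquad
b=\sum_{j=n-2k+1}^nE\big(\psi(X_j;\mathbf z)-\psi(X_{j-1};\mathbf z)\big)^2 .
\]
Then the average of $\psi(X_n^{-I};z_I)$ over $k$-tuples $I$ of distinct indices differs from $\bar\psi(X_n)$ by at most $C(1/n+b)$ in mean square.
\end{lemma}

\begin{proof}
Jensen's inequality gives $E(\bar\psi(X_n^{-I})-\bar\psi(X_n))^2\le kb$. It remains to bound the average of $e_I=\psi(X_n^{-I};z_I)-\bar\psi(X_n^{-I})$. For disjoint $I$ and $I'$, define $e_I^0$ and $e_{I'}^0$ in the same way from the sample $X_n^{-(I\cup I')}$. Averaging over $z_{I'}$ or over $z_I$ shows that $Ee_I^0e_{I'}=Ee_Ie_{I'}^0=Ee_I^0e_{I'}^0=0$. Hence
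\[
Ee_Ie_{I'}=E(e_I-e_I^0)(e_{I'}-e_{I'}^0)\le E(e_I-e_I^0)^2\le kb .
\]
The pairs $(I,I')$ that are not disjoint form a fraction at most $C/n$ of all pairs, and $|e_I|\le1$.
\end{proof}

\subsection*{The upper bounds}

Since $\Err$ is bounded, we may assume $N\ge25$ and $h\le N$. The event $n\notin[N/2,2N]$ has probability at most $C/N$ and can be ignored.

Each of the three comparisons $M>0$, $M+M'>0$, and $M-M'>0$ has the form $v\T\hat\mu+U>0$. Here $\|v\|\le4$ and $|U|\le2$, and $U$ is independent of $v$ with density at most $1/\tau$. Replace each comparison by $F_v+U>0$, with $F_v$ from Proposition~\ref{prop:cutoff}, in the definitions of $\alpha$, $c^{w\ell}$, $Q$, $R$ and their estimates. The numbers $g(t)+U$ and $t+U$ have the same sign. By property (ii), the replacement therefore changes none of these quantities when $\hat h\le h$ and $n\le2N$. We bound the errors of the modified quantities without further reference to $\hat h$.

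Let $\beta_j$ be the sum, over the three modified comparisons of new games, of the probability that the result differs between $X_{j-1}$ and $X_j$. Proposition~\ref{prop:sign}, applied conditionally on $v$, gives
\[
\sum_{j\ge1}P(n=j-1)\beta_j\le C\tau^{-\epsilon}(h_1/N)^{1/2-\epsilon}\le C\tau^{-\epsilon}(h/N)^{1/2-2\epsilon}.
\]
Put $\eta_n=1/n+\beta_{n-3}+\dots+\beta_n$. For $j\ge N/2-3$ we have $P(n=j)/P(n=j-1)=N/j\le3$. Consequently
\begin{equation}
\label{eq:eta}
E\big[\eta_n\one\{n\ge N/2\}\big]\le C\tau^{-\epsilon}(h/N)^{1/2-2\epsilon}.
\end{equation}

Now condition on $n\ge N/2$. By Lemma~\ref{lem:cv}, $\check\alpha$ and $\check c^{w\ell}$ have mean squared errors at most $C\eta_n$.

For the curve, let $Q_a=Q(X^{-a};z_a)$. Given $z_a$, the quantity $\check Q_a$ is a leave-one-out estimate of $Q_a$ from the sample $X^{-a}$, so $E(\check Q_a-Q_a)^2\le C\eta_n$. Replacing each $\check Q_a$ by $Q_a$ changes the second coordinate of $\check R$ by at most $n^{-1}\sum_a|\check Q_a-Q_a|$ in $L^1[0,1]$. After this replacement, that coordinate is the leave-one-out estimate for $\psi_\theta(X;z)=\one\{Q(X;z)>\theta\}$. Moreover,
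\[
\int_0^1E\big(\psi_\theta(X_j;z)-\psi_\theta(X_{j-1};z)\big)^2d\theta
=E\,|Q(X_j;z)-Q(X_{j-1};z)|\le\beta_j .
\]
Integrating the bound of Lemma~\ref{lem:cv} over $\theta$, we find that the $L^1$ error of the second coordinate of $\check R$ has mean square at most $C\eta_n$. The first coordinate has the same $L^1$ error, by the substitution $\theta\mapsto1-\theta$.

For the SW-c-statistic, suppose that $s=p/q\in[0,1]$ with $q>0$, and that $\check s$ is $\check p/\check q$ truncated to $[0,1]$, with $\check q\ge0$. Then
\begin{equation}
\label{eq:ratio}
q|\check s-s|\le|\check q-q|+\check q|\check s-s|\le|\check q-q|+|\check p-s\check q|\le2|\check q-q|+|\check p-p| .
\end{equation}
Together with (\ref{eq:linear}), this bounds the third term of $\Err$ by a constant times the sum of the first two. Averaging over $n$ with (\ref{eq:eta}) and replacing $\epsilon$ by $\epsilon/2$ proves (\ref{eq:main}).

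Comparison with $\mu=0$ in (\ref{eq:fit}) gives $\sum_a\ell(x_a\T\hat\mu)\le n\log2$. A game won against odds longer than $h$ contributes more than $\log(1+h)$ to this sum. Take $h=\lceil3N/\log N\rceil\ge\sqrt N$. If $n\le2N$, the number of such games is at most $(4\log2)N/\log N\le h$. Thus $\hat h\le h$, and (\ref{eq:universal}) follows from (\ref{eq:main}).

\subsection*{The lower bound}

For two evenly matched teams the margin of a new game is symmetric, so $c^{w\ell}=1/2$. Consider the event that $n_1=n_2$ and $4\le n\le2N$. The counts are independent Poisson variables with mean $N/2$, so this event has probability at least $cN^{-1/2}$. On it, $\hat\mu=0$ and $\hat h=1$.

If games $a$ and $b$ have the same winner, deleting them leaves that team two wins behind. By (\ref{eq:two}), its rating deficit is then at least $2/(N+\lambda)>\tau$, and $I^+_{ab}=0$. If they have different winners, then $I^+_{ab}=\one\{u_a+u_b>0\}$. The conditional mean of $\check c^{w\ell}$ is therefore $n/\{4(n-1)\}\le1/3$, and its conditional mean squared error is at least $1/36$. This proves (\ref{eq:lower}). \qed

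\section{Proofs in Section~\ref{sec:stability}}
\label{app:stability}

\subsection{Two tools}

The first tool is the chain rule for finite differences. A \emph{cover} of $S$ is a family of distinct nonempty subsets of $S$ whose union is $S$. For smooth $\phi$ and numbers $t_B$, $B\subseteq S$,
\begin{equation}
\label{eq:chain}
\sum_{T\subseteq S}(-1)^{|S\setminus T|}\phi\Big(\sum_{B\subseteq T}t_B\Big)
=\sum_{\text{covers }\mathcal C}\ \prod_{B\in\mathcal C}t_B
\int_{[0,1]^{\mathcal C}}\phi^{(|\mathcal C|)}\Big(t_\emptyset+\sum_{B\in\mathcal C}s_Bt_B\Big)ds .
\end{equation}
To see this, let $\partial_B\phi(t)=\phi(t+t_B)-\phi(t)$. The value of $\phi$ in the term for $T$ is $\prod_{\emptyset\ne B\subseteq T}(1+\partial_B)\phi(t_\emptyset)$. After the product is expanded, the alternating sum keeps exactly the families with union $S$. The same identity holds for vectors $t_B$, with directional derivatives.

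For the second tool, call an array $(t_B)$ indexed by nonempty subsets of $[n]$ \emph{summable up to order $k$} if
\[
\sum_{B\supseteq J,\ |B|=s}|t_B|^2\le C\,\Gamma^{s-|J|}\qquad\text{for all }1\le s\le k\text{ and }0\le|J|\le s .
\]

\begin{lemma}
\label{lem:sum}
Let $(t_B)$ be summable up to order $k$, let $q\le2^r$, and let $|J|\le s\le r$. Then
\[
\sum\ \prod_{j=1}^q|t_{B_j}|^2\le C\,\Gamma^{s-|J|},
\]
where the sum is over all $B_1,\dots,B_q$ with $1\le|B_j|\le k$ and $|J\cup B_1\cup\dots\cup B_q|=s$.
\end{lemma}

\begin{proof}
The case $q=0$ is trivial. Fix $B_1,\dots,B_{q-1}$, and let $V$ be their union with $J$. There are at most $2^r$ choices of $B_q\cap V$. For each choice, the sum of $|t_{B_q}|^2$ is at most $C\Gamma^{s-|V|}$. Now apply the case $q-1$ for each value of $|V|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:influence}}

For $y\in\R^m$ write $y(a)=x_a\T y$. Put $w_a=\ell''(\hat\mu(a))$, $\|y\|_H^2=y\T Hy$, and $\|v\|_*^2=v\T H^{-1}v$. These two norms are dual, so
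\begin{equation}
\label{eq:dual}
\|x_a\|_*\le C,\qquad\Big\|\sum_aw_ac_ax_a\Big\|_*^2\le\sum_aw_ac_a^2
\end{equation}
for all numbers $c_a$. We use the following properties of the logistic loss, the last of which underlies the analysis in \citep{bach}:
\begin{equation}
\label{eq:loss}
|\ell'|\le1,\qquad|\ell^{(j)}|\le C_j\,\ell''\quad(j\ge2),\qquad\ell''(t+s)\le e^{|s|}\ell''(t).
\end{equation}

\paragraph{Step 1: residuals.}
Let $L_S$ be the objective (\ref{eq:fit}) for $X^{-S}$, let $\mu^S$ be its minimizer, and let $\Delta_S=D_S\hat\mu(X)$. All sets below have at most $r$ elements. Strong convexity gives
\begin{equation}
\label{eq:move}
\|\mu^S-\hat\mu\|\le2|S|/\lambda,
\end{equation}
so $\|\Delta_S\|\le C$ for $S\ne\emptyset$. By (\ref{eq:loss}), and because the deleted games contribute at most $rI$ to $H$,
\begin{equation}
\label{eq:hess}
\nabla^2L_S(\mu)\succeq cH\qquad\text{whenever }\|\mu-\hat\mu\|\le C .
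\end{equation}
For $S\ne\emptyset$, define the prediction of $\mu^S$ from lower orders and its residual by
\[
\tilde\mu^S=\sum_{B\subsetneq S}\Delta_B=\mu^S-\Delta_S,\qquad\rho_S=\nabla L_S(\tilde\mu^S).
\]
Applying (\ref{eq:hess}) on the segment from $\tilde\mu^S$ to $\mu^S$ gives $c\|\Delta_S\|_H^2\le-\rho_S\T\Delta_S$, and hence
\begin{equation}
\label{eq:res}
\|\Delta_S\|_H\le C\|\rho_S\|_* .
\end{equation}
We prove by induction on $r$ that
\begin{align}
\sum_{S\supseteq J,\ |S|=r}\|\rho_S\|_*^2&\le C\,\Gamma^{r-|J|}\qquad\text{for }J\ne\emptyset,\label{eq:E}\\
\sum_{|S|=r}(v\T\Delta_S)^2&\le C\,\Gamma^r\|v\|_*^2\qquad\text{for all }v.\label{eq:W}
\end{align}
In view of (\ref{eq:res}), these two bounds prove the theorem.

Assume them for all smaller orders, and put
\[
\kappa_a(B)=|\Delta_B(a)|+\one\{B=\{a\}\}.
\]
By (\ref{eq:dual}), (\ref{eq:res}), and the induction hypothesis, each array $\kappa_a$ is summable up to order $r-1$, uniformly in $a$. In addition,
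\begin{equation}
\label{eq:energy}
\sum_{B\supseteq J,\ |B|=s}\ \sum_aw_a\kappa_a(B)^2\le C\,\Gamma^{s-|J|}\qquad\text{for }s<r\text{ and }J\ne\emptyset .
\end{equation}

\paragraph{Step 2: expansion of the residual.}
For $r=1$ we have $\rho_{\{a\}}=-\ell'(\hat\mu(a))x_a$. Now let $|S|=r\ge2$. A \emph{list} for $S$ is a sequence of at most $2^r$ nonempty proper subsets of $S$ with union $S$, in which repetitions are allowed. It is \emph{overlapping} if two of its entries intersect. We claim that
\begin{equation}
\label{eq:expand}
\rho_S=\sum_{a=1}^n\Big(\sum_{\mathcal P}\ell^{(|\mathcal P|+1)}(\hat\mu(a))\prod_{B\in\mathcal P}\Delta_B(a)+w_ae_{a,S}\Big)x_a,
\end{equation}
where $\mathcal P$ runs over the partitions of $S$ into at least two blocks, and
\[
|e_{a,S}|\le C\sum_{\text{overlapping lists}}\ \prod_j\kappa_a(B_j).
\]

Since $\nabla L_T(\mu^T)=0$, we may write
\[
\rho_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,\nabla L_T\Big(\sum_{B\subseteq T,\ B\ne S}\Delta_B\Big).
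\]
The gradient of the penalty is linear and cancels from this sum.

For $a\notin S$, the coefficient of $x_a$ is given by (\ref{eq:chain}) with $\phi=\ell'$, $t_S=0$, and $t_B=\Delta_B(a)$ otherwise. By (\ref{eq:loss}), each integrand is at most $Cw_a$ in absolute value, and it differs from its value at $s=0$ by at most $Cw_a\sum_{B\in\mathcal C}|\Delta_B(a)|$. A cover that is not a partition is an overlapping list. A partition gives the displayed main term, together with errors in which one block is repeated.

For $a\in S$, only the sets $T\subseteq S\setminus\{a\}$ contribute. By (\ref{eq:chain}), the coefficient is at most $Cw_a\sum_{\mathcal C}\prod_{B\in\mathcal C}|\Delta_B(a)|$ in absolute value, the sum being over covers of the nonempty set $S\setminus\{a\}$. Multiplying by $\kappa_a(\{a\})^2\ge1$ turns each term into one for an overlapping list for $S$. The same device bounds the partition terms that (\ref{eq:expand}) includes for this $a$. The claim follows.

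\paragraph{Step 3: proof of (\ref{eq:E}).}
For $r=1$ it follows from (\ref{eq:dual}). For $r\ge2$, (\ref{eq:dual}) and (\ref{eq:expand}) give
\[
\|\rho_S\|_*^2\le C\sum_{\text{lists}}\ \sum_aw_a\prod_j\kappa_a(B_j)^2 .
\]
Sum over $S\supseteq J$, ordering each list so that $B_1$ meets $J$. For fixed $a$ and $B_1$, Lemma~\ref{lem:sum} bounds the sum over the other entries by $C\Gamma^{r-|J\cup B_1|}$. For each size of $B_1$ and each nonempty value of $B_1\cap J$, (\ref{eq:energy}) bounds the remaining sum over $a$ and $B_1$ by $C\Gamma^{|B_1\setminus J|}$. This proves (\ref{eq:E}). In particular, taking $J=S$ gives $\|\rho_S\|_*\le C$.

\paragraph{Step 4: the linear response to the residual.}
Let $\|v\|_*\le1$, $y=H^{-1}v$, and $\pi_a=w_ay(a)^2$, so that $\sum_a\pi_a\le1$. We show that
\begin{equation}
\label{eq:lin}
\sum_{|S|=r}(y\T\rho_S)^2\le C\,\Gamma^r .
\end{equation}
For $r=1$ this follows from (\ref{eq:info}). For $r\ge2$, each $S$ has boundedly many partitions and lists, so we may treat the terms of (\ref{eq:expand}) separately.

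A partition with blocks $B_1,\dots,B_q$ contributes $\tilde v\T\Delta_{B_1}$ to $y\T\rho_S$, where
\[
\tilde v=\sum_a\ell^{(q+1)}(\hat\mu(a))\,y(a)\Big(\prod_{j\ge2}\Delta_{B_j}(a)\Big)x_a,
\qquad\|\tilde v\|_*^2\le C\sum_a\pi_a\prod_{j\ge2}\Delta_{B_j}(a)^2 .
\]
The vector $\tilde v$ does not depend on $B_1$. By (\ref{eq:W}) at the order $s=|B_1|<r$, the sum of the squared contributions over $B_1$ is at most $C\Gamma^s\|\tilde v\|_*^2$. By Lemma~\ref{lem:sum}, the sum of $\|\tilde v\|_*^2$ over the other blocks is at most $C\Gamma^{r-s}$.

Order an overlapping list so that its last entry $B_q$ meets $V=B_1\cup\dots\cup B_{q-1}$. The Cauchy-Schwarz inequality gives
\[
\Big(\sum_aw_a|y(a)|\prod_{j\le q}\kappa_a(B_j)\Big)^2
\le\Big(\sum_a\pi_a\prod_{j<q}\kappa_a(B_j)^2\Big)\Big(\sum_aw_a\kappa_a(B_q)^2\Big).
\]
Since $B_q\cap V\ne\emptyset$, (\ref{eq:energy}) bounds the sum of the second factor over $B_q$ by $C\Gamma^{r-|V|}$. For each value of $|V|$, Lemma~\ref{lem:sum} bounds the sum of the first factor by $C\Gamma^{|V|}$. This proves (\ref{eq:lin}).

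\paragraph{Step 5: proof of (\ref{eq:W}).}
For $|S|=r$ and $0\le t\le1$, define the smooth path $\gamma_S(t)$ by
\[
\nabla L_S\big(\tilde\mu^S+\gamma_S(t)\big)=(1-t)\rho_S .
\]
Then $\gamma_S(0)=0$, $\gamma_S(1)=\Delta_S$, and $H_{S,t}\dot\gamma_S=-\rho_S$, where $H_{S,t}$ is the Hessian of $L_S$ at $\tilde\mu^S+\gamma_S(t)$. The function $-\rho_S\T\gamma_S(t)$ is therefore nondecreasing. By strong convexity, (\ref{eq:res}), and Step~3,
\[
\lambda\|\gamma_S(t)\|^2\le-t\rho_S\T\gamma_S(t)\le-\rho_S\T\Delta_S\le C .
\]
So (\ref{eq:hess}) applies along the path, and $\|\dot\gamma_S\|_H\le C\|\rho_S\|_*$. With $v$ and $y$ as in Step~4,
\[
v\T\dot\gamma_S=-y\T\rho_S+y\T(H-H_{S,t})\dot\gamma_S .
\]
The matrix $H-H_{S,t}$ is a combination of the matrices $x_ax_a\T$. By (\ref{eq:loss}), the coefficient of $x_ax_a\T$ has absolute value at most
\[
Cw_a\Big(\one\{a\in S\}+\sum_{\emptyset\ne B\subsetneq S}|\Delta_B(a)|+|x_a\T\gamma_S(t)|\Big).
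\]
The Cauchy-Schwarz inequality now gives
\begin{equation}
\label{eq:ode}
(v\T\dot\gamma_S)^2\le2(y\T\rho_S)^2
+C\|\rho_S\|_*^2\sum_a\pi_a\Big(\one\{a\in S\}+\sum_{\emptyset\ne B\subsetneq S}\Delta_B(a)^2+(x_a\T\gamma_S(t))^2\Big).
\end{equation}
Let $\Phi(t)^2=\sup_{\|v\|_*\le1}\sum_{|S|=r}(v\T\gamma_S(t))^2$, and sum (\ref{eq:ode}) over $S$. The first term contributes at most $C\Gamma^r$ by (\ref{eq:lin}). The indicator contributes at most $C\Gamma^{r-1}$, by (\ref{eq:E}) with $J=\{a\}$. For the terms in $\Delta_B(a)^2$, use (\ref{eq:E}) with $J=B$ and then (\ref{eq:W}) at order $|B|<r$; they contribute at most $C\Gamma^r$. The last term contributes at most $C\Phi(t)^2$, because $\|\rho_S\|_*\le C$ and $\|x_a\|_*\le C$. By Minkowski's inequality,
\[
\Phi(t)\le C\int_0^t\big(\Gamma^{r/2}+\Phi(s)\big)\,ds .
\]
Gr\"onwall's inequality yields $\Phi(1)\le C\Gamma^{r/2}$, which is (\ref{eq:W}). This completes the induction. \qed

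\subsection{Proof of Proposition~\ref{prop:cutoff}}

We count extreme upsets smoothly. Put
\[
\zeta(t)=(1+h_1e^t)^{-1/\epsilon},\qquad Z(X)=\frac1{h_1}\sum_a\zeta\big(x_a\T\hat\mu(X)\big).
\]
All derivatives of $\log\zeta$ of positive order are bounded independently of $h_1$. Hence $|\zeta^{(j)}|\le C\zeta$ for $j\le2^r$, and $\zeta(t+s)\le e^{|s|/\epsilon}\zeta(t)$. By (\ref{eq:move}),
\begin{equation}
\label{eq:Z}
Z(X^{-S})\le e^{4|S|/(\epsilon\lambda)}Z(X),\qquad Z(X)\le e^{4|S|/(\epsilon\lambda)}Z(X^{-S})+|S| .
\end{equation}
Let $K_0=3e^{8/(\epsilon\lambda)}$. Choose a smooth function $\chi$ equal to $1$ on $(-\infty,K_0]$ and to $0$ on $[K_0+1,\infty)$, and define
\[
F_v(X)=\chi(Z(X))\;g\big(v\T\hat\mu(X)\big).
\]

A game with $e^{-x_a\T\hat\mu}\le h$ has $\zeta(x_a\T\hat\mu)\le(h/h_1)^{1/\epsilon}=h/N$. Under the hypotheses of (ii), it follows that $Z(X)\le3h/h_1\le3$. Now (\ref{eq:Z}) proves (ii).

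For (i), we may assume that $Z(X^{-T})\le K_0+1$ for some $|T|\le r$, since otherwise all the differences vanish. Then $Z(X)\le C$ by (\ref{eq:Z}). Each game with $e^{-x_a\T\hat\mu}>h_1$ has $\zeta(x_a\T\hat\mu)\ge2^{-1/\epsilon}$, so there are at most $Ch_1$ such games. By (\ref{eq:count}), Theorem~\ref{thm:influence} applies with $\Gamma=Ch_1$. Thus the arrays $\kappa_a$ and $(v\T\Delta_B)$ are summable up to order $r$.

Apply (\ref{eq:chain}) to each term of $Z$, using covers of $S\setminus\{a\}$ together with the factor $\kappa_a(\{a\})\ge1$ when $a\in S$. For $1\le|S|\le r$ this gives
\[
|D_SZ|\le C\sum_a\frac{\zeta(\hat\mu(a))}{h_1}\sum_{\text{covers }\mathcal C\text{ of }S}\ \prod_{B\in\mathcal C}\kappa_a(B).
\]
The weights in the sum over $a$ add up to $Z(X)\le C$. By Lemma~\ref{lem:sum} and Minkowski's inequality, $(D_BZ)$ is summable up to order $r$, and hence so is $t_B=(D_BZ,\,v\T\Delta_B)\in\R^2$. Finally, apply (\ref{eq:chain}) to $\phi(s,t)=\chi(s)g(t)$, whose derivatives are bounded. We obtain $|D_SF_v|\le C\sum_{\mathcal C}\prod_{B\in\mathcal C}|t_B|$, and Lemma~\ref{lem:sum} with $J=\emptyset$ proves (i). \qed

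\subsection{Proof of Proposition~\ref{prop:sign}}

The \emph{average sensitivity} of a Boolean function on $\{0,1\}^k$ is the expected number of coordinates whose reversal changes its value at a uniform point. Kane \citep{kane} proved that the sign of a polynomial of degree $d$ in $k>1$ variables has average sensitivity at most $\sqrt k\,(\log k)^{O(d\log d)}2^{O(d^2\log d)}$. We use the consequence that, for degree at most $r$, it is at most $Ck^{(1+\epsilon)/2}$. We reach bounded degree by a random restriction, a standard device for Boolean functions \citep{od}.

Let $\beta$ be the probability to be bounded, and put
\[
\delta=h^{-1}(\tau h/N)^{\epsilon/2}\le1 .
\]
Since $(\delta N)^{-(1-\epsilon)/2}\le\tau^{-\epsilon}(h/N)^{1/2-\epsilon}$, it suffices to prove
\begin{equation}
\label{eq:goal}
\beta\le C(\delta N)^{-(1-\epsilon)/2}+Ch/N ,
\end{equation}
where $C$ may now depend on $K$. This is trivial if $\delta N<1$, so assume $\delta N\ge1$.

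Draw independent Poisson samples $Y$ and $W$ with mean sizes $(1-\delta)N$ and $2\delta N$. Let $k=|W|$, let $\sigma$ be uniform on $\{0,1\}^k$, and let $W_\sigma$ consist of the games of $W$ with $\sigma_a=1$. Then $X=Y\cup W_\sigma$ is a Poisson sample of mean size $N$. Given $X$, each of its games belongs to $W_\sigma$ independently with probability $\delta$.

Given $Y$ and $W$, expand $f(\sigma)=F(Y\cup W_\sigma)$ as $\sum_T\hat f(T)\prod_{a\in T}(1-2\sigma_a)$. Let $p$ be the part of degree less than $r$. For $|S|=r$, the alternating sum of $f$ over the coordinates in $S$ has mean square $4^r\sum_{T\supseteq S}\hat f(T)^2$. This alternating sum does not depend on those coordinates, and it equals $\pm D_SF(X)$ when all of them are $1$. Therefore
\[
\|f-p\|_2^2\le\sum_{|S|=r}\sum_{T\supseteq S}\hat f(T)^2
=2^{-r}E_\sigma\sum_{S\subseteq W_\sigma,\ |S|=r}(D_SF(X))^2 .
\]
Taking expectations and conditioning on $X$ on the right side, we obtain
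\begin{equation}
\label{eq:approx}
E\|f-p\|_2^2\le K(\delta h)^r\le K(\tau h/N)^2 .
\end{equation}

Given $Y$ and $W$, the indicators of $f(\sigma)+U>0$ and $p(\sigma)+U>0$ differ with probability at most $\|f-p\|_2/\tau$. The same is true after any fixed coordinate of $\sigma$ is reversed. By Kane's theorem, the mean over $U$ of the average sensitivity of $\one\{f+U>0\}$ is thus at most
\[
Ck^{(1+\epsilon)/2}+2k\|f-p\|_2/\tau .
\]
We have $Ek^2\le6(\delta N)^2$. By (\ref{eq:approx}) and the Cauchy-Schwarz inequality, the expectation of the last display is at most $C(\delta N)^{(1+\epsilon)/2}+C\delta h$.

Call a game of $X$ \emph{pivotal} if its deletion changes $\one\{F(X)+U>0\}$. Because $jP(n=j)=NP(n=j-1)$, the expected number of pivotal games is $N\beta$. The expected number in $W_\sigma$ is then $\delta N\beta$, and each of these is a coordinate whose reversal changes $\one\{f+U>0\}$. Hence
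\[
\delta N\beta\le C(\delta N)^{(1+\epsilon)/2}+C\delta h ,
\]
which is (\ref{eq:goal}). \qed

\end{document}
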